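# THE QUERY COMPLEXITY OF BLACK-BOX ATTACKS WITH AUTOMATIC REGION SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Region-wise black-box attacks use queries to decide which groups of pixels to perturb. It has not been known how many queries this can save, or whether another kind of perturbation could save more. We answer both questions for the step on which first-order attacks are built: obtaining a fraction $\rho$ of the white-box decrease of an unknown linear loss in dimension $d$.

For every collection of groups, overlapping or not, the query complexity is $\tilde\Theta(\tau+s)$, where $\tau$ is the fractional number of groups needed to cover the image and $s$ is the size of the largest allowed region. With one window of about $\sqrt d$ pixels it is $\Theta(\sqrt d)$, and we prove that no threat model has complexity of smaller order.

Both the structure and the adaptive selection are necessary. If the query directions do not depend on earlier answers, then every threat model requires
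$$d\,\exp\big(-2\sqrt{\ln d\,\ln(1/\rho)}\big)=d^{1-o(1)}$$
queries, up to logarithmic factors. The same bound holds for adaptive attacks in every threat model that treats all pixels and signs alike. Both bounds are attained, including the constant 2. Finally, iterating our selection procedure gives geometric convergence on nonlinear losses under restricted strong convexity and smoothness, with no sparsity assumption on the gradient.

## 1 INTRODUCTION

A black-box attacker observes the scores of a classifier but not its gradients, and pays for every query. Global attacks may change all pixels (Ilyas et al., 2018), pixel-wise attacks change a few arbitrary ones (de Vazelhes et al., 2022), and region-wise attacks change a few patches (Croce et al., 2022).

The paper *Query Efficient Black-Box Adversarial Attack with Automatic Region Selection*, cited below as FTAS, formulates the region-wise attack with a group sparsity constraint and an $\ell_\infty$ constraint. It estimates the gradient from Gaussian directions and keeps the groups with the best scores. Its experiments suggest that choosing the region automatically saves queries. Its theory does not explain the saving, since its error bound contains a term proportional to $\sqrt{d/n}$, where $n$ is the number of queries per iteration.

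We ask what region selection costs, and how this compares with every other way of constraining a perturbation. Each attack is measured against the white-box optimum of its own threat model. We obtain four results.

1. We determine the query complexity of every group system up to logarithmic factors. It is the sum of a cost $\tau$ for locating the region and a cost $s$ for attacking it (Theorem 2).
2. Every threat model needs $\Omega(\sqrt d)$ queries, and a region-wise model attains this order (Theorem 3).
3. Without adaptive query directions, or without structure among the pixels, $d^{1-o(1)}$ queries are necessary. We find the optimal bound up to logarithmic factors (Theorem 4).
4. The selection procedure yields a geometrically convergent attack on nonlinear losses (Theorem 5).

The third result applies to FTAS itself, which needs $d^{1-o(1)}$ queries whatever groups it is given. It is also a statement about all normed spaces: no norm on $\mathbb R^d$ has a linear sketch of dimension $d^{1-\Omega(1)}$ from which an approximate norming functional can be recovered. Appendix A discusses earlier work and the origin of our tools.

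## 2 ADVERSARIAL ATTACKS AND THEIR QUERY COMPLEXITY

### 2.1 THREAT MODELS AND QUERIES

Let $d\ge2$. A *threat model* is a compact set $K=-K$ that spans $\mathbb R^d$. It need not be convex. We first consider linear losses $f(\delta)=f(0)-\langle g,\delta\rangle$ with unknown $g$. A white-box attacker decreases the loss by
$$\|g\|_K=\max_{\delta\in K}\langle g,\delta\rangle .$$
This is a norm, and every norm arises in this way.

A *query* returns $\langle g,a\rangle$ exactly, for any chosen $a\in\mathbb R^d$. This is the information in one central difference of $f$. To *read* pixel $i$ is to query $a=e_i$.

**Definition 1.** *Let $0<\rho<1$. A $\rho$-attack is a measurable randomized algorithm that outputs $\hat\delta\in K$ with*
$$\mathbb E\langle g,\hat\delta\rangle\ge\rho\|g\|_K\qquad\text{for every }g\in\mathbb R^d .$$
*It is oblivious if its query directions do not depend on the answers. We write $Q_\rho(K)$ for the least worst-case number of queries of a $\rho$-attack, and $Q^{\rm obl}_\rho(K)$ for the same quantity among oblivious attacks.*

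Reading every pixel shows that $Q_\rho\le Q_\rho^{\rm obl}\le d$. Lower bounds for linear losses apply to any class of losses that contains them. Conversely, suppose a loss is within $\zeta$ of its linearization on $K$. Then a $\rho$-attack on the linearization achieves, in expectation, $\rho$ times the optimal decrease minus $2\zeta$.

We call $K$ *pixel-symmetric* if it is invariant under permutations and sign changes of the coordinates. Examples are all $\ell_p$ balls and their intersections with $\ell_0$ constraints.

### 2.2 THE REGION-WISE THREAT MODEL

Let $\mathcal G$ consist of $M$ groups that cover $[d]$ and may overlap. A *region* is a union of at most $k$ groups. Following FTAS, set
$$K_{\mathcal G,k}=\{\delta:\ \operatorname{supp}\delta\text{ lies in a region},\ \|\delta\|_\infty\le\varepsilon\}.$$
Its norm is $\varepsilon\max_S\|g_S\|_1$, where $S$ ranges over regions. Positive pixel-dependent amplitudes give the same complexity, by rescaling. We do not treat the one-sided constraints that arise at saturated pixels.

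**Definition 2.** *Let $s$ be the largest size of a region, and let*
$$\tau=\min\Big\{\sum_{G}y_G:\ y\ge0,\ \sum_{G\ni i}y_G\ge1\text{ for all }i\Big\}.$$

We have $1\le\tau\le\min(M,d)$. For weights $h_i\ge0$, write $h(S)=\sum_{i\in S}h_i$. Draw $k$ groups independently from $y/\tau$, with $y$ optimal. Each pixel is covered with probability at least $1-e^{-k/\tau}$, so
$$\max_S h(S)\ \ge\ \tfrac12\min(1,k/\tau)\,h([d]).\tag{1}$$
In particular, $k>\tau$ implies $s\ge d/2$.

The notation $\tilde O,\tilde\Theta$ hides powers of $\ln(2d)$ and $\ln(2M)$, with $\rho$ fixed. Constants $c_\rho,C_\rho>0$ depend only on $\rho$.

## 3 PROPOSED METHOD

The method finds a good region without estimating the whole gradient. It samples about $\tau$ pixels according to their scores, selects a region from this sample, and then reads that region.

### 3.1 TWO QUERY PRIMITIVES

**Cauchy queries** (Indyk, 2006). If $a$ has independent standard Cauchy entries on a set $G$ and is zero elsewhere, then $\langle g,a\rangle$ is $\|g_G\|_1$ times a standard Cauchy variable $C$. The density of $\ln|C|$ is $1/(\pi\cosh t)$, which exceeds $1/5$ on $[-1,1]$. Let $0<t\le1$. By Hoeffding's inequality, the median of $R$ absolute answers is within a factor $e^{\pm t}$ of $\|g_G\|_1$, except with probability $2e^{-2Rt^2/25}$.

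**CountSketch** (Charikar et al., 2002). Assign the coordinates of $z$ independently to $b$ buckets, with random signs, and query the signed sum of each bucket. Estimate $z_i$ by its sign times its bucket sum. Let $\hat z_i$ be the median over an odd number $R$ of repetitions. For any fixed set $E$ with $|E|\le b/8$,
$$\Pr\Big[\|\hat z-z\|_\infty>\sqrt{8/b}\,\|z_{E^c}\|_2\Big]\le d\,e^{-R/8}.\tag{2}$$
Indeed, in one repetition $i$ collides with $E\setminus\{i\}$ with probability at most $1/8$. The error from $E^c$ has second moment at most $\|z_{E^c}\|_2^2/b$. Chebyshev's and Hoeffding's inequalities then give (2). These $bR$ queries are oblivious.

### 3.2 SOLUTION TO THE SELECTION SUBPROBLEM

A *score function* is an increasing bijection $\psi$ of $[0,\infty)$ such that $\psi(x)/x^2$ is nonincreasing. We use $\psi(x)=x$ and the Huber function
$$\psi_L(x)=\max_{0\le u\le\varepsilon}\big(xu-\tfrac L2u^2\big).$$
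At an unperturbed pixel, $\psi_L(|g_i|)$ is $-L/2$ times the score $\mathbf{DIS}_i$ of FTAS. Put $h_i=\psi(|g_i|)$, $H=h([d])$ and $\mathrm{OPT}=\max_Sh(S)$.

**Algorithm 1: region selection.** *Input:* $\psi$, a guess $\hat H>0$, and $\eta\in(0,1/2)$.

1. Set $N=24\eta^{-2}\tau\ln(8M/\eta)$, $\theta=2\hat H/N$ and $W=\lceil4(1+N\ln d)/\eta\rceil$.
2. Draw independent uniform $U_i\in(0,1)$ and define $z_i=g_i/\psi^{-1}(\theta U_i)$. A query to $z$ is a query to $g$.
3. Run CountSketch on $z$ with $b=128W$ and the least odd $R\ge8\ln(4d/\eta)$. Let $I=\{i:|\hat z_i|\ge3/4\}$. If $|I|>4W$, return any region.
4. Read the pixels of $I$. Set $\hat h_i=\max(h_i,\theta)$ if $i\in I$ and $|z_i|\ge1$, and $\hat h_i=0$ otherwise.
5. Return a region $\hat S$ that maximizes $\hat h(S)$.

**Theorem 1.** *Algorithm 1 makes $O_\eta(\tau\ln(2M)\ln^2(2d))$ queries. If $k\le\tau$ and $H/2\le\hat H\le2H$, then with probability at least $1-3\eta/4$,*
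$$h(\hat S)\ge(1-2\eta)\,\mathrm{OPT}.$$
*If step 5 is performed greedily, the same holds with $1-1/e-2\eta$ in place of $1-2\eta$.*

The proof is in Appendix B.1. For non-overlapping groups, step 5 is solved exactly by sorting.

### 3.3 ALGORITHM

**Algorithm 2: linear losses.** Set $\eta=(1-\rho)/3$.

1. If $k>\tau$, read all pixels and return an optimal perturbation.
2. Otherwise estimate $\|g\|_1$ within a factor 2 by Cauchy queries, with failure probability $\eta/4$. If the estimate is zero, return zero.
3. Run Algorithm 1 with this estimate and $\psi(x)=x$.
4. Read $\hat S$ and return $\varepsilon\operatorname{sign}(g_{\hat S})$.

For a nonlinear loss, a query returns a directional derivative $\langle\nabla f(\delta),a\rangle$. This is the limit of a central difference, and equals it for quadratic losses.

**Algorithm 3: nonlinear losses.** Start from $\delta^0=0$ and $A_0=\varnothing$, and set $\eta=1/20$. For $t=0,\dots,T-1$, let $g=-\nabla f(\delta^t)$ and $g'=g_{[d]\setminus A_t}$, and do the following.

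1. If $k>\tau$, read all pixels, choose a region $S$ greedily for the scores $\psi_L(|g'_i|)$, and go to step 4.
2. Compute an estimate $m$ of $\|g'\|_1$ within a factor 2, with failure probability $\eta/4$. If $m=0$, take $S=\varnothing$ and go to step 4.
3. Run the greedy version of Algorithm 1 on $g'$ with score $\psi_L$, once for each guess $\hat H=2^{-j}\psi_L(2m)$, $0\le j\le\log_2(16d^2)$. Read the returned regions, and let $S$ be the one with the largest score.
4. Set $A_{t+1}=A_t\cup S$ and read it. Let $\delta^{t+1}$ equal $\delta^t+g/L$, clipped to $[-\varepsilon,\varepsilon]$, on $A_{t+1}$, and zero elsewhere.

## 4 THEORETICAL PERFORMANCE BOUNDS

Our first bound shows that Algorithm 2 is nearly optimal for every grouping.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $\mathcal G$, $k\ge1$ and $\rho\in(0,1)$,*
$$c\Big(\rho^2s+\frac{\rho^4\,\tau}{\ln(2d)}\Big)\ \le\ Q_\rho(K_{\mathcal G,k})\ \le\ 2s+C_\rho\,\tau\ln(2M)\ln^2(2d).$$

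By (1), $\tau s\ge d/2$, so the sum $\tau+s$ is at least of order $\sqrt d$. The next theorem shows that this barrier holds for all threat models.

**Theorem 3.** *Every threat model satisfies*
$$Q_\rho(K)\ge\rho^3\sqrt d/4 .$$
*If $\mathcal G$ partitions $[d]$ into at most $\lceil\sqrt d\rceil$ groups of size at most $\lceil\sqrt d\rceil$, then $Q_\rho(K_{\mathcal G,1})\le C_\rho\sqrt d$.*

We now remove either the adaptivity or the structure. Define
$$D_\rho(d)=d\,\exp\big(-2\sqrt{\ln d\,\ln(1/\rho)}\big).$$

**Theorem 4.** *Fix $\rho\in(0,1)$.*

*(a) Every threat model satisfies $Q^{\rm obl}_\rho(K)\ge c_\rho D_\rho(d)/\ln d$.*

*(b) Every pixel-symmetric threat model satisfies $Q_\rho(K)\ge c_\rho D_\rho(d)/(\ln d)^{9/2}$.*

*(c) For every $d$, some pixel-symmetric threat model satisfies $Q^{\rm obl}_\rho(K)\le C_\rho D_\rho(d)(\ln d)^{13/2}$.*

**Remark 1.** On a linear loss, a central difference does not depend on its base point. FTAS draws its directions from a fixed Gaussian law. When run for a prescribed number of iterations, it is therefore oblivious, even though its iterates and selected groups change. Part (a) applies to it for every grouping, step size and projection rule.

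**Remark 2.** The hard input in (a) is built from the attack itself. We hide a random vector in Gaussian noise, run the attack, and replace the vector by its posterior mean. Success forces the new vector to keep about a fraction $\rho$ of its norm $\|\cdot\|_K$. A small query budget forces its Euclidean length to fall much faster. After about $\sqrt{\ln d}$ repetitions these two requirements conflict.

For nonlinear losses we use the following form of the assumption in FTAS.

**Assumption 1** (RSC/RSS). *The loss $f$ is differentiable, and there are $0<\alpha\le L$ such that*
$$\tfrac\alpha2\|\delta'-\delta\|_2^2\le f(\delta')-f(\delta)-\langle\nabla f(\delta),\delta'-\delta\rangle\le\tfrac L2\|\delta'-\delta\|_2^2$$
*for all $\delta,\delta'\in[-\varepsilon,\varepsilon]^d$ whose supports are jointly covered by at most $Tk$ groups.*

**Theorem 5.** *Let $\delta^*$ minimize $f$ on $K_{\mathcal G,k}$. Under Assumption 1, Algorithm 3 makes $\tilde O(T\tau+T^2s)$ queries and returns $\delta^T\in K_{\mathcal G,Tk}$ with*
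$$\mathbb E\big(f(\delta^T)-f(\delta^*)\big)_+\le\Big(1-\frac{\alpha}{2L}\Big)^T\big(f(0)-f(\delta^*)\big).$$

**Remark 3.** As in FTAS, the output may use more groups than $\delta^*$. The bound has no residual term involving $\nabla f(\delta^*)$, and the gradient may be dense and arbitrarily large. For fixed $L/\alpha$ and fixed relative accuracy, the total cost is $\tilde O(\tau+s)$. We do not claim that the dependence on $L/\alpha$ is optimal.

## 5 COMPARISON OF ATTACK MODES

Consider square sliding windows of $B$ coordinates that cover the image, with stride at most their side length. Then $\tau=\Theta(d/B)$. If $kB\le d$, then (1) gives $s=\Theta(kB)$. Table 1 lists the consequences of Theorems 2–4.

Table 1: Queries needed for a fixed fraction $\rho$ of the white-box decrease.

| Threat model | Query directions | Complexity |
|---|---|---|
| Global $\ell_\infty$ ($s=d$) | Adaptive | $\Theta(d)$ |
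| Pixel-wise $\ell_0$ and $\ell_\infty$ ($\tau=d$) | Adaptive | $\tilde\Theta(d)$ |
| $k$ windows of size $B$ | Adaptive | $\tilde\Theta(d/B+kB)$ |
| Cheapest pixel-symmetric model | Adaptive | $\tilde\Theta(D_\rho(d))$ |
| Cheapest of all models | Oblivious | $\tilde\Theta(D_\rho(d))$ |
| Cheapest of all models | Adaptive | $\Theta(\sqrt d)$ |

Small windows are expensive to locate, and large windows are expensive to attack. The two costs balance at $B\asymp\sqrt{d/k}$, where the complexity is $\tilde\Theta(\sqrt{kd})$. For larger windows, finding and attacking a near-best region costs only logarithmic factors more than attacking a fixed region of size $s$.

Each row is relative to the optimum of its own threat model. The table does not compare the absolute decreases available in different models.

## 6 CONCLUSION

Automatic region selection can reduce the number of queries from order $d$ to order $\sqrt d$, and no choice of threat model allows a larger reduction. A polynomial saving requires both structure among the pixels and query directions that respond to earlier answers. These results concern worst-case gradients and exact answers. Noisy scores, one-sided pixel constraints and performance on trained networks remain to be studied.

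# APPENDIX

**Part A** reviews related work. **Part B** proves the upper bounds for linear losses. **Part C** proves the lower bounds. **Part D** proves convergence for nonlinear losses.

## A RELATED WORK

**Sparse zeroth-order optimization.** FTAS combines Gaussian gradient estimates with greedy group thresholding, which Jain et al. (2016) analyzed with exact gradients. Weak dependence on $d$ is known for compressible gradients (Cai et al., 2022) and for zeroth-order hard thresholding with additive error guarantees (de Vazelhes et al., 2022; 2025). Our guarantee is multiplicative and holds for every gradient. The outer loop of Algorithm 3 is a forward greedy method in the manner of Shalev-Shwartz et al. (2010). What we add to it is the query bound.

**Adaptivity in particular geometries.** The closest precedents are separations for specific sets.

- Maiti et al. (2026) obtain a polynomial gain from adaptivity in noisy linear bandits, with additive error, on a union of Euclidean balls in disjoint blocks. They estimate block norms before optimizing in one block, as we do in Appendix B.3.
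- Mixed norms also underlie Heinrich's adaptivity gaps, which are surveyed by Krieg et al. (2024).
- For rank-one matrices, the power method already uses $\tilde O(\sqrt d)$ linear measurements. Kacham & Woodruff (2023) prove lower bounds for matrix recovery in few rounds.

Theorems 3 and 4(a) instead give lower bounds for every norm. To our knowledge, these bounds, the rate $D_\rho(d)$ and the characterization in Theorem 2 are new.

**Sketching.** Andoni et al. (2015) and Błasiok et al. (2017) characterize, in different regimes, when the *value* of a norm can be sketched. An attack must find a functional that nearly attains this value. The two tasks can differ greatly: for $\ell_1$ the first takes $O(1)$ queries and the second takes $\Theta(d)$. Andoni et al. (2008) and Price (2011) find heavy disjoint blocks. Algorithm 1 combines precision sampling (Andoni et al., 2011), the threshold estimator of Duffield et al. (2005), and element sampling for coverage problems (McGregor & Vu, 2017).

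**Lower-bound tools.** Hiding a signal in Gaussian noise and bounding divergences of transcripts is standard (Arias-Castro et al., 2013; Price & Woodruff, 2013). We combine it with John's position and with the $\ell$-position of Figiel & Tomczak-Jaegermann (1979). The balance behind Theorem 3 was suggested by the product inequalities of Figiel et al. (1977).

## B PROOFS OF THE UPPER BOUNDS

### B.1 PROOF OF THEOREM 1

The algorithm makes at most $128WR+4W$ queries, which gives the stated count. Put $p_i=h_i/\theta$, so that $\sum_ip_i\le N$. Let
$$E=\{i:|z_i|\ge1\}=\{i:U_i\le p_i\}.$$

***First step: the sketch finds $E$.*** If $|z_i|<1$, then $|g_i|<\psi^{-1}(\theta U_i)$. Since $\psi(x)/x^2$ is nonincreasing, this gives $z_i^2\le p_i/U_i$. Hence $\min(1,z_i^2)\le\min(1,p_i/U_i)$ for every $i$. Splitting the expectation at $U_i=1/d$,
$$\mathbb E\sum_i\min(1,z_i^2)\le\sum_i\Big(\frac1d+p_i\ln d\Big)\le1+N\ln d .$$
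By Markov's inequality, $\sum_i\min(1,z_i^2)\le W$ except with probability $\eta/4$. In that case $|E|\le W$ and $\|z_{E^c}\|_2^2\le W$. By (2), $\|\hat z-z\|_\infty\le1/4$ except with a further probability $\eta/4$. Then
$$E\subseteq I\subseteq\{i:|z_i|\ge1/2\},\qquad |I|\le4W .$$
On these events, $\hat h_i$ equals $\tilde h_i:=\max(h_i,\theta)\mathbf 1\{i\in E\}$ for all $i$.

***Second step: the sample preserves every region.*** The variables $\tilde h_i-h_i$ are independent and centered. Each is bounded by $\theta$ in absolute value and has variance at most $\theta h_i$. By (1), $\mathrm{OPT}\ge k\hat H/(4\tau)$, so
$$\theta\le\frac{\eta^2\,\mathrm{OPT}}{3k\ln(8M/\eta)} .$$
For each region $S$, Bernstein's inequality gives
$$\Pr\big[|\tilde h(S)-h(S)|>\eta\,\mathrm{OPT}\big]\le2\exp\Big(-\frac{\eta^2\,\mathrm{OPT}}{3\theta}\Big)\le2\Big(\frac{\eta}{8M}\Big)^k .$$
There are at most $M^k$ nonempty regions. All their estimates are therefore accurate except with probability $\eta/4$.

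***Conclusion.*** An exact maximizer of $\hat h$ loses at most $2\eta\,\mathrm{OPT}$. Greedy maximum coverage attains a fraction $1-1/e$ of the maximum of $\hat h$, which gives the second claim. $\square$

### B.2 UPPER BOUND IN THEOREM 2

If $k>\tau$, Algorithm 2 makes $d\le2s$ queries. Otherwise it makes $O_\eta(1)$ Cauchy queries, the queries of Algorithm 1, and at most $s$ reads. Its gain $\langle g,\hat\delta\rangle$ is never negative. By Theorem 1, the gain is at least $(1-2\eta)\|g\|_K$ with probability at least $1-\eta$. Finally, $(1-\eta)(1-2\eta)\ge1-3\eta=\rho$. $\square$

### B.3 UPPER BOUND IN THEOREM 3

We use median elimination (Even-Dar et al., 2006). Set $\eta=(1-\rho)/15$ and $\eta_t=\eta(3/4)^t$, so that $\sum_{t\ge1}\eta_t=3\eta$.

Suppose $m_t\ge2$ groups survive at stage $t$. Estimate each mass $\|g_G\|_1$ within a factor $e^{\pm\eta_t}$, with failure probability $\eta_t$. Keep the $\lceil m_t/2\rceil$ groups with the largest estimates. When one group $G$ remains, read it and output $\varepsilon\operatorname{sign}(g_G)$.

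The largest surviving mass can fall by more than a factor $e^{2\eta_t}$ only if the estimate of the best group fails, or the estimates of all retained groups fail. By Markov's inequality, this has probability at most $\eta_t+2\eta_t$. The expected gain is thus at least $(1-9\eta)e^{-6\eta}\|g\|_K\ge\rho\|g\|_K$.

At every stage that is run, $m_t\le4M2^{-t}$. The number of Cauchy queries is therefore
$$O\Big(\sum_{t\ge1}M2^{-t}\eta_t^{-2}\ln(2/\eta_t)\Big)=O_\rho(M),$$
because $2^{-t}(4/3)^{2t}=(8/9)^t$. The final read costs at most $\lceil\sqrt d\rceil$ queries. $\square$

### B.4 PROOF OF THEOREM 4(c)

We may assume that $d$ is large in terms of $\rho$.

***The threat model.*** Set
$$\eta=\frac1{\ln d},\qquad\beta=\rho+5\eta<1,\qquad m=\Big\lfloor\sqrt{\ln d/\ln(1/\beta)}\Big\rfloor\ge1 .$$
Let $s_0=d$, let $s_j=\lceil\beta^{-(m-j)^2}\rceil$ for $1\le j\le m$, and let $s_{m+1}=1$. This sequence is nonincreasing, and $s_m=1$. Since $\beta^{-m^2}\le d$, and $(m-j)^2+2j\le m^2$ for $0\le j<m$, we have
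$$\frac{s_{j+1}}{s_j}\le2\beta^{2(m-j)-1}\quad(0\le j\le m),\qquad s_j\beta^{-2j}\le2d\quad(0\le j<m).\tag{3}$$
Define
$$K_j=\{\delta:\|\delta\|_0\le s_j,\ \|\delta\|_\infty\le\beta^j/s_j\},\qquad K=\bigcup_{j=0}^mK_j .$$
This model is pixel-symmetric and contains $K_{m+1}$. Its norm is $\max_{j\le m}\beta^j\mu_j(g)$, where $\mu_j(g)$ is the mean of the $s_j$ largest values $|g_i|$.

The attack below is invariant under positive scaling of $g$, so assume $\|g\|_K=1$. For $i\ge s_j$, the $i$-th largest magnitude is then at most $\beta^{-j}$. By (3),
$$\|g\|_2^2\le\sum_{j<m}s_j\beta^{-2(j+1)}\le2md/\beta^2 .$$

***The attack.*** Set $V=16m(m+1)d\beta^{2m-3}/\eta$. For each $0\le j\le m$, form $T_j$ by keeping each pixel independently with probability
$$p_j=\min\{1,\,4s_{j+1}/(\eta s_j)\}.$$
Compute a CountSketch estimate $\hat g^j$ of $g_{T_j}$, with $b=\lceil16V/\eta^3\rceil$ and the least odd $R\ge8\ln(2(m+1)d/\eta)$. A *candidate* is a pair $(j,\delta)$ with $\delta\in K_{j+1}$ supported on $T_j$. Output the $\delta$ of a candidate that maximizes $\langle\hat g^j,\delta\rangle$.

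This attack is oblivious. Since $\ln(1/\beta)=\ln(1/\rho)-O_\rho(1/\ln d)$, we have $d\beta^{2m}=O_\rho(D_\rho(d))$. The number of queries is therefore
$$(m+1)bR=O_\rho\big(D_\rho(d)(\ln d)^{13/2}\big).$$

***The estimates are accurate.*** By (3), $\mathbb E\sum_j\beta^{2j}\|g_{T_j}\|_2^2\le V$. With probability at least $1-\eta/2$, every term is at most $2V/\eta$. Apply (2) with $E=\varnothing$. With probability at least $1-\eta$ overall,
$$\|\hat g^j-g_{T_j}\|_\infty\le\eta\beta^{-j}\qquad\text{for all }j .$$
A candidate $(j,\delta)$ has $\|\delta\|_1\le\beta^{j+1}$, so on this event its gain is estimated within $\eta$. Let $Z$ be the largest true gain of a candidate. All gains lie in $[-1,1]$, so the output has expected gain at least $\mathbb EZ-4\eta$.

***There is a good candidate.*** Choose $j$ with $\beta^j\mu_j(g)=1$, and let $S$ index the $s_j$ largest magnitudes. Then $|T_j\cap S|\ge s_{j+1}$ with probability at least $1-\eta$. This is certain if $p_j=1$, and follows from Chebyshev's inequality otherwise.

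Conditioned on this event, a uniform $s_{j+1}$-subset of $T_j\cap S$ is a uniform $s_{j+1}$-subset of $S$. The correctly signed candidate on it has expected gain $\beta^{j+1}\mu_j(g)=\beta$. As $Z\ge0$, we obtain $\mathbb EZ\ge(1-\eta)\beta$. The expected gain of the attack is at least $\beta-5\eta=\rho$. $\square$

## C PROOFS OF THE LOWER BOUNDS

### C.1 NOTATION AND A LEMMA

Write $\|\cdot\|=\|\cdot\|_K$, and let $\gamma$ be a standard Gaussian vector. Fix a $\rho$-attack with at most $n\le d$ queries. Its transcript $Y$ consists of its random seed and all answers.

For an injective linear map $A$, the attack also gives a $\rho$-attack for the norm $z\mapsto\|Az\|$: replace each query $a$ by $A^\top a$, and the output by $A^\top\hat\delta$. This preserves obliviousness. We may therefore change coordinates and pass to subspaces.

After doing so, we may assume by Gram–Schmidt that the queries $a_1,a_2,\dots$ are orthonormal and fixed in number. Let $P=\sum_ta_ta_t^\top$. This projection is a function of $Y$, and $\operatorname{tr}P\le n$. Let $\mathbb P_v$ be the law of $Y$ when $g=\gamma+v$.

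We use four standard inequalities.

- If $|Z|\le1$, its means under two laws $p,q$ differ by at most $\sqrt{2\,\mathrm{KL}(p\|q)}$ (Pinsker).
- For densities $p,q$, we have $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$.
- A law $\pi$ with mean $\mu$ satisfies $\mathrm{KL}(\pi\|N(0,I))\ge\|\mu\|_2^2/2$.
- $\mathbb E\|\gamma\|_\infty\le\sqrt{2\ln(2d)}$.

**Lemma 1.**

*(i) For fixed $u,v$, we have $\mathrm{KL}(\mathbb P_v\|\mathbb P_{v+u})=\frac12\mathbb E_v\|Pu\|_2^2$.*

*(ii) If $g=\gamma$, then $\rho\,\mathbb E\|\gamma\|\le\mathbb E\|P\gamma\|$ and $\mathbb E\|P\gamma\|_2^2\le n$.*

*(iii) If $g=\gamma+\lambda v$, where $\lambda>0$ and $v$ is integrable and independent of $\gamma$ and the seed, then*
$$\rho\,\mathbb E\|v\|-\frac{\mathbb E\|\gamma\|}{\lambda}\ \le\ \mathbb E\langle v,\hat\delta\rangle\ \le\ \mathbb E\big\|\mathbb E[v\mid Y]\big\| .$$

*Proof.* Fix the mean $v$ of $g$. By induction on $t$, given the seed and the first $t-1$ answers, the component of $\gamma$ orthogonal to $a_1,\dots,a_{t-1}$ is standard Gaussian on that complement. The next answer thus has conditional law $N(\langle v,a_t\rangle,1)$. The chain rule for divergence gives (i).

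For $v=0$, the same description gives $\mathbb E[\gamma\mid Y]=P\gamma$ and $\mathbb E\|P\gamma\|_2^2\le n$. Since $\hat\delta\in K$ is a function of $Y$, we have $\mathbb E\langle\gamma,\hat\delta\rangle\le\mathbb E\|P\gamma\|$. This proves (ii).

For (iii), Jensen's inequality and the guarantee of the attack give
$$\rho\lambda\,\mathbb E\|v\|\le\rho\,\mathbb E\|g\|\le\mathbb E\langle g,\hat\delta\rangle\le\mathbb E\|\gamma\|+\lambda\,\mathbb E\langle v,\hat\delta\rangle .$$
Conditioning on $Y$ gives the remaining inequality. $\square$

### C.2 LOWER BOUND IN THEOREM 2

Take $\varepsilon=1$.

***The cost of attacking.*** Restrict $g$ to a region of size $s$. The norm becomes $\ell_1$ on $\mathbb R^s$, and Lemma 1(ii) gives $\rho s\sqrt{2/\pi}\le\sqrt{sn}$. Hence $n\ge2\rho^2s/\pi$. If $k>\tau$, then $s\ge d/2\ge\tau/2$, and the proof is complete. Assume from now on that $k\le\tau$.

***The cost of locating.*** Let $y$ be optimal in Definition 2, so $y_G\le1$. Let $w\ge0$ be an optimal dual solution, so $w(G)\le1$ for all groups. Complementary slackness gives
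$$w(G)=1\ \text{ if }y_G>0,\qquad\sum_{G\ni i}y_G=1\ \text{ if }w_i>0 .$$
Keep only the pixels with $w_i>0$ and substitute $g_i=w_iz_i$. The norm becomes
$$\|z\|=\max_S\sum_{i\in S}w_i|z_i|\le k\|z\|_\infty .$$
In particular, $\mathbb E\|\gamma\|\le k\sqrt{2\ln(2d)}$.

Let $b_G$ be Bernoulli with mean $q_G=ky_G/(4\tau)\le1/4$, and let $\sigma^G$ be a uniform sign vector supported on $G$. Take all these variables independent. Call $G$ *planted* if $b_G=1$. Run the attack on $z=\gamma+\lambda v$, where
$$v=\sum_Gb_G\sigma^G,\qquad\lambda=16\sqrt{2\ln(2d)}/\rho .$$
Note that $\sum_Gq_G=k/4$, and that $\sum_{G\ni i}q_G=k/(4\tau)$ for every remaining pixel $i$.

Fix $i\in G$. With probability at least $q_G(1-\frac14-\frac14)$, the group $G$ is planted, no other planted group contains $i$, and fewer than $k$ other groups are planted. Then $|v_i|=1$, and the union of the planted groups is a region. For fixed $i$, these events are disjoint over $G$. Therefore
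$$\mathbb E\|v\|\ge\tfrac12\sum_Gq_Gw(G)=k/8 .\tag{4}$$

Next fix $G$ with $q_G>0$. We have $|\langle\sigma^G,\hat\delta\rangle|\le\|\sigma^G\|\le1$. Given $b_G=0$, the vector $\sigma^G$ is independent of $Y$, so this inner product has mean zero.

Consider the joint law of $Y$, all sign vectors, and all $b_{G'}$ with $G'\ne G$. By Lemma 1(i), the divergence of this law given $b_G=0$ from this law given $b_G=1$ is
$$\Delta_G=\frac{\lambda^2}2\sum_{i\in G}\mathbb E[P_{ii}\mid b_G=0]\le\frac{2\lambda^2}3\sum_{i\in G}\mathbb EP_{ii} .$$
Summing gives $\sum_Gq_G\Delta_G\le\lambda^2kn/(6\tau)$. By the inequalities of Pinsker and Cauchy–Schwarz,
$$\mathbb E\langle v,\hat\delta\rangle\le\sum_Gq_G\sqrt{2\Delta_G}\le k\lambda\sqrt{\frac n{12\tau}} .$$
By (4) and Lemma 1(iii), the left side is at least $\rho k/16$. Hence $n\ge2^{-14}\rho^4\tau/\ln(2d)$. Averaging the two lower bounds on $n$ proves the theorem. $\square$

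### C.3 LOWER BOUND IN THEOREM 3

We use John's theorem (John, 1948) in the following form. After a linear change of coordinates, any norm on $\mathbb R^d$ satisfies $\|x\|\le\|x\|_2$, and there is a symmetric, finitely supported random vector $u$ with
$$\|u\|=\|u\|_2=1,\qquad\mathbb E\,uu^\top=I/d .$$
Put $\ell=\mathbb E\|\gamma\|$. Lemma 1(ii) gives $\rho\ell\le\sqrt n$.

Set $\lambda=2\ell/\rho$, and compare the laws of $(u,Y)$ for the inputs $\gamma$ and $\gamma+\lambda u$. Under the first law, $u$ is independent of $Y$. So $\langle u,\hat\delta\rangle\in[-1,1]$ has mean zero, and by Lemma 1(i) the divergence of the first law from the second is at most $\lambda^2n/(2d)$. Under the second law, Lemma 1(iii) and Pinsker's inequality give
$$\frac\rho2\le\mathbb E\langle u,\hat\delta\rangle\le\lambda\sqrt{\frac nd}\le\frac{2n}{\rho^2\sqrt d} .$$
Thus $n\ge\rho^3\sqrt d/4$. $\square$

### C.4 PROOF OF THEOREM 4(a)

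In this subsection and the next, set
$$\nu=\frac nd,\qquad J=\Big\lceil\sqrt{\ln(32d)/\ln(1/\rho)}\Big\rceil .$$
Theorem 3 gives $\nu>0$. The definition of $J$ gives
$$d\rho^{J^2}\le\tfrac1{32},\qquad d\rho^{2J}\ge c_\rho D_\rho(d),\qquad J\le C_\rho\sqrt{\ln d}.\tag{5}$$

***First step: choose coordinates.*** Maximize $|\det A|$ over the compact set of matrices with $\mathbb E\|A\gamma\|\le1$, and replace the norm by $\|A\cdot\|$. We then have $\mathbb E\|\gamma\|=1$, and $\mathbb E\|A'\gamma\|\ge|\det A'|^{1/d}$ for every matrix $A'$.

Take $A'=I+t\Pi_F$, where $\Pi_F$ is the orthogonal projection onto a subspace $F$. The triangle inequality gives $1+t\,\mathbb E\|\Pi_F\gamma\|\ge(1+t)^{\dim F/d}$. Letting $t\downarrow0$,
$$\mathbb E\|\Pi_F\gamma\|\ge\dim F/d .\tag{6}$$
Every $\delta\in K$ also satisfies $\sqrt{2/\pi}\,\|\delta\|_2=\mathbb E|\langle\gamma,\delta\rangle|\le1$. Hence
$$\|x\|\le\sqrt{\pi/2}\,\|x\|_2\qquad\text{for all }x.\tag{7}$$

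***Second step: find a poorly observed subspace.*** The attack is oblivious, so $P$ depends only on its seed. The matrix $\mathbb EP$ is positive semidefinite with trace at most $n$. Let $F$ be the span of its eigenvectors with eigenvalue at most $2\nu$. Then $\dim F\ge d/2$, and
$$\mathbb E\|Px\|_2^2\le2\nu\|x\|_2^2\qquad\text{for all }x\in F.\tag{8}$$

***Third step: run the attack on its own posterior means.*** Let $Y_0=v_0$ be a standard Gaussian vector in $F$. For $j=0,\dots,J-1$, set $\lambda_j=4J\rho^{-(j+1)}$. Run the attack with a fresh seed on $\gamma_{j+1}+\lambda_jv_j$, where $\gamma_{j+1}$ is a fresh standard Gaussian in $\mathbb R^d$. Let $Y_{j+1}$ be the transcript of this run alone, and define
$$v_{j+1}=\mathbb E[v_0\mid Y_{j+1}]\in F .$$
Given $Y_j$, the transcript $Y_{j+1}$ is independent of $v_0$. The tower property therefore gives $v_{j+1}=\mathbb E[v_j\mid Y_{j+1}]$. By Lemma 1(iii),
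$$\rho^{-(j+1)}\,\mathbb E\|v_{j+1}\|\ge\rho^{-j}\,\mathbb E\|v_j\|-\frac1{4J}.$$
Since $\mathbb E\|v_0\|\ge1/2$ by (6), we conclude that
$$\mathbb E\|v_J\|\ge\rho^J/4 .\tag{9}$$

***Fourth step: bound the Euclidean length.*** The conditional law of $v_0$ given $Y_{j+1}$ has mean $v_{j+1}$, and its prior is standard Gaussian on $F$. Writing $\mathcal I$ for mutual information, we get
$$\begin{aligned}
\mathbb E\|v_{j+1}\|_2^2&\le2\,\mathcal I(v_0;Y_{j+1})\le2\,\mathcal I(v_j;Y_{j+1})\\
&\le2\,\mathbb E\,\mathrm{KL}(\mathbb P_{\lambda_jv_j}\|\mathbb P_0)=\lambda_j^2\,\mathbb E\|Pv_j\|_2^2\le2\nu\lambda_j^2\,\mathbb E\|v_j\|_2^2 .
\end{aligned}$$
The second inequality is data processing along $v_0\to v_j\to Y_{j+1}$. The third holds because mutual information is at most the mean divergence from any fixed law. The equality is Lemma 1(i). The last inequality uses (8) and the independence of $P$ and $v_j$.

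Multiplying these bounds, and using $\mathbb E\|v_0\|_2^2\le d$,
$$\mathbb E\|v_J\|_2^2\le d\,(32\nu J^2)^J\rho^{-J(J+1)} .$$

***Conclusion.*** Suppose that $32\nu J^2\le\rho^{2J+3}$. Then (5) gives
$$\mathbb E\|v_J\|_2^2\le d\rho^{J^2+2J}\le\rho^{2J}/32 .$$
By (7), $(\mathbb E\|v_J\|)^2\le\pi\rho^{2J}/64<\rho^{2J}/16$, which contradicts (9). Hence $n>d\rho^{2J+3}/(32J^2)$, and (5) completes the proof. $\square$

### C.5 PROOF OF THEOREM 4(b)

Here the attack may be adaptive. The norm is invariant under signed permutations, and is therefore monotone in the absolute values of the coordinates. Normalize it so that $\|(1,\dots,1)\|=1$. Then $\|x\|\le\|x\|_\infty$, so $\mathbb E\|\gamma\|\le\ell:=\sqrt{2\ln(2d)}$. Define
$$\varphi(t)=\max\{\|x\|:\ \|x\|_\infty\le1,\ \|x\|_1\le t\}.$$
This function has the following properties.

- It is nondecreasing, and $\varphi(t)/t$ is nonincreasing, by scaling.
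- We have $t/d\le\varphi(t)\le t$ for $t\le d$, and $\varphi(t)=t\varphi(1)$ for $t\le1$.
- For an integer $t\le d$, it equals the norm of any vector in $\{0,\pm1\}^d$ with $t$ nonzero entries, since these are the extreme points of the feasible set.

Set $\eta=\rho/(8J)$.

**Lemma 2.** *If $0<t\le\eta d/8$ and $t'=16\nu\ell^2t/(\eta^5\varphi(t)^2)$, then $\varphi(t')\ge(\rho-4\eta)\varphi(t)$.*

*Proof.* Put $q=4t/(\eta d)\le1/2$ and $\lambda=\ell/(\eta\varphi(t))$. Let $v$ have independent entries, equal to $+1$ and $-1$ with probability $q/2$ each, and to $0$ otherwise. Run the attack on $\gamma+\lambda v$.

The support size $N$ of $v$ is binomial with mean $4t/\eta$. If $t\ge1$, Chebyshev's inequality gives $\Pr[N<t]\le\eta$. If $t<1$, concavity gives $\Pr[N\ge1]\ge1-e^{-4t/\eta}\ge t(1-\eta)$. In both cases,
$$\mathbb E\|v\|=\mathbb E\varphi(N)\ge(1-\eta)\varphi(t).\tag{10}$$

Let $x_i=\mathbb E[v_i\mid Y]$ and $r_i=\mathbb E[|v_i|\mid Y]$. Let $p_+,p_-,p_0$ be the densities of $Y$ given $v_i=1,-1,0$. With the convention $0/0=0$, Bayes' rule gives
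$$\begin{aligned}
\mathbb E\frac{x_i^2}{r_i}&=\frac q2\int\frac{(p_+-p_-)^2}{p_++p_-}\le q\int(\sqrt{p_+}-\sqrt{p_-})^2\\
&\le2q\big(\mathrm{KL}(p_0\|p_+)+\mathrm{KL}(p_0\|p_-)\big).
\end{aligned}$$
By convexity of divergence, we may condition on the other entries of $v$. Lemma 1(i) then bounds each divergence by $\frac{\lambda^2}2\mathbb E[P_{ii}\mid v_i=0]\le\lambda^2\,\mathbb EP_{ii}$. Thus $\sum_i\mathbb E[x_i^2/r_i]\le4q\lambda^2n$.

Set $y_i=\min\{1,x_i^2/(\eta r_i)\}$. Then $\|y\|_\infty\le1$ and
$$\mathbb E\|y\|_1\le4q\lambda^2n/\eta=\eta t' .$$
It follows that
$$\mathbb E\|y\|\le\mathbb E\varphi(\|y\|_1)\le\varphi(t')\,\mathbb E\big(1+\|y\|_1/t'\big)\le(1+\eta)\varphi(t').$$

For each $i$, either $|x_i|\le\eta r_i$ or $|x_i|\le y_i$. By monotonicity, $\|x\|\le\eta\|r\|+\|y\|$. Jensen's inequality gives $\mathbb E\|r\|\le\mathbb E\|v\|$. Lemma 1(iii) now yields
$$(\rho-\eta)\,\mathbb E\|v\|-\eta\varphi(t)\le(1+\eta)\varphi(t').$$
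By (10), the left side is at least $(\rho-3\eta)\varphi(t)$. Finally, $\rho-3\eta\ge(1+\eta)(\rho-4\eta)$. $\square$

To prove the theorem, suppose that $2^{12}\nu\ell^2\eta^{-7}\le\rho^{2J}$. Start from $t_0=\eta d/8$, and let $t_{j+1}=t_j'$ as in Lemma 2. We claim that, for $0\le j\le J$,
$$t_j\le t_0,\qquad\varphi(t_j)\ge\frac\eta8\rho^j\Big(1-\frac1{2J}\Big)^j\ge\frac{\eta\rho^j}{16}.$$
This holds for $j=0$. If it holds for some $j<J$, then
$$\frac{t_{j+1}}{t_j}\le2^{12}\nu\ell^2\eta^{-7}\rho^{-2j}\le\rho^{2(J-j)}\le1,$$
and Lemma 2 gives the bound on $\varphi(t_{j+1})$. This proves the claim.

Multiplying the ratios and using (5), we get $t_J\le t_0\rho^{J^2+J}\le\eta\rho^J/256$. But $t_J\ge\varphi(t_J)\ge\eta\rho^J/16$, a contradiction. Hence $n>2^{-12}\eta^7d\rho^{2J}/\ell^2$, and (5) completes the proof. $\square$

## D PROOF OF CONVERGENCE

We prove Theorem 5. The set $A_t$ is a union of at most $t$ regions, so $|A_t|\le ts$ and $\delta^T\in K_{\mathcal G,Tk}$. Each iteration makes $O(\ln(2d))$ calls to Algorithm 1, reads that many regions, and reads $A_{t+1}$. If $k>\tau$, it instead reads $d\le2s$ pixels. This gives the query bound.

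Fix an iteration and condition on the past. Let $S^*$ be a region containing the support of $\delta^*$, and define
$$\Gamma_i=\max_{|u|\le\varepsilon}\Big[g_i(u-\delta_i^t)-\frac L2(u-\delta^t_i)^2\Big]\ge0 .$$
For $i\notin A_t$, this equals $\psi_L(|g_i|)$.

***First step: a good region is selected.*** The function $\psi_L$ is convex and vanishes at zero, so it is superadditive. Suppose $g'\neq0$ and $m$ is within a factor 2 of $\|g'\|_1$. The total score $H$ of $g'$ then satisfies
$$\frac{\psi_L(2m)}{16d^2}\le\psi_L\Big(\frac m{2d}\Big)\le H\le\psi_L(2m).$$
One of the guesses is therefore within a factor 2 of $H$. By Theorem 1 with $\eta=1/20$, with probability at least $0.95$,
$$\Gamma(S\setminus A_t)\ge0.53\,\Gamma(S^*\setminus A_t).\tag{11}$$
If $k>\tau$ or $g'=0$, then (11) always holds.

***Second step: a good region gives progress.*** The clipped update attains $\Gamma_i$ on every pixel of $A_{t+1}$. By restricted smoothness,
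$$f(\delta^t)-f(\delta^{t+1})\ge\Gamma(A_{t+1})\ge0 .$$
When (11) holds, $\Gamma(A_{t+1})\ge0.53\,\Gamma(A_t\cup S^*)$.

Put $\Delta=\delta^*-\delta^t$. The point $\delta^t+(\alpha/L)\Delta$ lies in the box and is supported on $A_t\cup S^*$, which is a union of at most $Tk$ groups. Use its coordinates in the definition of $\Gamma_i$, and then apply restricted strong convexity:
$$\Gamma(A_t\cup S^*)\ge\frac\alpha L\Big(\langle g,\Delta\rangle-\frac\alpha2\|\Delta\|_2^2\Big)\ge\frac\alpha L\big(f(\delta^t)-f(\delta^*)\big).$$

***Conclusion.*** The quantity $(f(\delta^t)-f(\delta^*))_+$ never increases. With conditional probability at least $0.95$, it is multiplied by at most $1-0.53\,\alpha/L$. Since $0.95\cdot0.53>1/2$, its expectation contracts by a factor $1-\alpha/(2L)$ in each iteration. $\square$
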